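\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{One Value Function Determines Chaotic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bellman equation reveals the value of the successor state, and so confines that state to a level set. In dimension two or more a continuous value function is never invertible, and existing guarantees for recovering the dynamics use several tasks. We prove that one task is enough when the dynamics are chaotic. In any dimension, for any discount factor $\gamma$ and almost every smooth reward, the optimal value function singles out the true dynamics among all smooth models wherever the optimal policy is chaotic. For a fixed policy with a hyperbolic (Axiom~A) closed loop, identification holds exactly when there is no attracting periodic orbit. If every action expands distances by a factor $\lambda$, one $\varepsilon$-accurate value function determines every transition to within $\varepsilon^{p-o(1)}$, where $p=\max\{1,\log\lambda/\log(1/\gamma)\}$. This exponent is sharp and independent of the dimension. When $\gamma\lambda>1$, the inferred model is asymptotically more accurate than the value function it came from.
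\end{abstract}

\section{Introduction}
A model-free agent keeps a value function and discards the transitions from which it was learned. \citet{adamczyk} observed that those transitions can sometimes be read back. Under deterministic dynamics, the Bellman equation gives the value of the next state, so an invertible value function gives the next state itself. If the value function is also reverse Lipschitz, an error $\varepsilon$ in the values causes an error $O(\varepsilon)$ in the model.

For continuous value functions this argument is confined to dimension one, because no continuous real function on an open subset of $\R^d$ is injective when $d\ge2$. Adamczyk suggested two ways to resolve the ambiguity: intersect the level sets of several value functions, or exploit regularity of the dynamics. The first has been developed by \citet{letcher}. The second looks less promising. If the value function is smooth, we can slide all successor states smoothly along its level sets and obtain a different smooth model with the same values.

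In this work we show that the second route succeeds for chaotic systems. Chaos copies features of the reward to arbitrarily small scales of the value function, where no smooth change of the model can match them. We prove that a single value function then determines the dynamics in any dimension. For expanding dynamics we also find the optimal rate of recovery from an inexact value function.

\subsection{Motivation}
The appeal of inferring a model from values is that the values have already been computed. An agent trained on one task has one value function. A guarantee that needs further tasks requires further training in the environment that we hoped not to revisit. It is therefore important to know what one value function contains.

The error analysis matters for the same reason. A stored value function is inexact, and a model is most sensitive to errors when nearby trajectories diverge. Our results show that this divergence also makes the model easier to pin down, and that a longer horizon improves the \emph{exponent} of the error bound.

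\section{Background}
We fix the setting, and then say what we mean by a typical reward and by chaos.

\subsection{Reinforcement Learning}
The state space $\s$ is a compact connected smooth manifold of dimension $d\ge1$, possibly with boundary. It is embedded in the unit ball of $\R^q$, with Euclidean norm $|\cdot|$ and coordinates $s^{(i)}$. The action set $\A$ is finite, and $\gamma\in(0,1)$. ``Smooth'' means $C^\infty$, and $C^K$ norms are taken in a fixed finite atlas.

\begin{assumption}
Action $a$ sends $s$ to $f_a(s)$, where $f_a:\s\to\s$ is smooth and its derivative is everywhere invertible.
\end{assumption}

This holds, for example, when $f_a$ is obtained by integrating a smooth differential equation for one time step. The optimal value functions satisfy
\begin{equation}\label{eq:bellman}
Q(s,a)=r(s,a)+\gamma V(f_a(s)),\qquad V(s)=\max_aQ(s,a).
\end{equation}
A \emph{tie} is a state with more than one optimal action. The ties form a closed set $\T$. Outside $\T$ the optimal action is locally constant, and we write $F$ for the resulting closed-loop map. Evaluating a fixed policy with a smooth closed loop is the special case $|\A|=1$, in which there are no ties.

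\subsection{Preliminaries}
\begin{assumption}
The reward $r$ and the discount factor $\gamma$ are known.
\end{assumption}

A \emph{model} is a family $g=(g_a)_{a\in\A}$ of maps $\s\to\s$. We do not assume that it is invertible, belongs to a parametric family, or is close to $f$.

\begin{definition}[Consistent Model]
An estimate $\widehat Q$ is \emph{$\varepsilon$-accurate} if $|\widehat Q-Q|\le\varepsilon$ everywhere. With $\widehat V=\max_a\widehat Q$, a model $g$ is \emph{$\varepsilon$-consistent} with $\widehat Q$ if
\[
\big|r(s,a)+\gamma\widehat V(g_a(s))-\widehat Q(s,a)\big|\le(1+\gamma)\varepsilon\quad\text{for all }s,a.
\]
\end{definition}

The true dynamics are $\varepsilon$-consistent with every $\varepsilon$-accurate estimate.

A constant reward reveals nothing, so some rewards must be excluded. We do this with an arbitrarily small smooth random perturbation, in the spirit of prevalence \citep{hunt}. Fix a smooth $\chi:\R^q\to[0,1]$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. For $l\ge1$, choose $O(e^{dl})$ centers $z$ so that every state is at distance less than $e^{-l}/2$ from a center, and put $\chi_z(s)=\chi(e^l(s-z))$. Let $\Psi_l$ consist of the functions
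\[
\chi_z(s),\qquad \chi_z(s)s^{(i)},\qquad\chi_z(s)|s|^2,\qquad\chi_z(s)\mathbf 1[a=b],
\]
over all centers $z$, coordinates $i$ and actions $b$. Let $\Psi_0$ consist of the $q$ shaping terms $s^{(i)}-\gamma f_a(s)^{(i)}$.

\begin{definition}[Almost Every Reward]
A statement holds for \emph{almost every reward} if, for every smooth $r_0$ and every $\tau>0$, it holds with probability one for
\begin{equation}\label{eq:reward}
r=r_0+\tau\sum_{l\ge0}e^{-l^2}\sum_{\psi\in\Psi_l}\xi_\psi\,\psi,
\end{equation}
where the $\xi_\psi$ are independent and uniform on $[-1,1]$.
\end{definition}

The series converges in every $C^K$ norm, uniformly in $\xi$. Thus $r$ is smooth, and it is as close to $r_0$ as we like, together with any number of derivatives. Any irregularity of $V$ is produced by the control problem.

We measure chaos by Kolmogorov--Sinai entropy.

\begin{definition}[Chaotic Set]\label{def:chaos}
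An open set $U\subset\s$ is \emph{chaotic} if there are a compact set $X\subset\s\setminus\T$ and an ergodic $F$-invariant probability measure $\mu$ on $X$, of positive entropy, with the following property. For a set of states $u$ of positive $\mu$-measure, some $x\in U$ has a trajectory that stays in $X$ and satisfies $|F^jx-F^ju|\to0$ exponentially fast. The \emph{chaotic set} consists of the states all of whose open neighborhoods are chaotic.
\end{definition}

Taking $x=u$ shows that the chaotic set contains the support of every such $\mu$. Allowing $x\ne u$ brings in transient states, such as those in the basin of a hyperbolic strange attractor.

\section{Prior Work}
The problem, the inversion of the Bellman equation and the level-set picture are due to \citet{adamczyk}. That paper also suggests that diverging trajectories and large discount factors should help. The existence of different models with the same values is studied as value equivalence by \citet{grimm}.

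The closest later work is that of \citet{letcher}. They show that one generic reward identifies a finite deterministic MDP. For continuous deterministic systems they use a covering family of indicator goals, a large finite family of Gaussian goals, or $2d+1$ Gaussian goals when the values are real-analytic. These families separate points, so no regularity of the model is needed. One continuous function cannot separate points when $d\ge2$, and our proofs use a different mechanism. \citet{batra} determines what the optimal actions for whole classes of rewards reveal about a finite MDP.

Chaos is known to make value functions irregular \citep{yamaguti,wang,harder}, and in reinforcement learning this is usually treated as an obstacle to optimization. With one action and an expanding linear circle map, $V$ is a Weierstrass-type function, whose fine structure has been studied in depth \citep{ren}. Irregularity alone does not imply identifiability: a nowhere differentiable function of one coordinate is unchanged when the other coordinates move.

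Our proofs borrow several ideas. Playing many random constraints against few parameters is the method of \citet{sauer}. We use potential shaping \citep{ng} and the link between entropy and recurrence \citep{ornstein}. Our bound on the number of optimal trajectories is analogous to the bound on minimizing measures of \citet{bernard}. Comparing the number of branches with the rate of expansion is standard for piecewise expanding maps \citep{cowieson}, although our switching set $\T$ is not known to be piecewise smooth.

\section{Results}
By \eqref{eq:bellman} and uniqueness of the Bellman fixed point, a model $g$ has the same optimal action-value function as $f$ exactly when
\begin{equation}\label{eq:level}
V(g_a(s))=V(f_a(s))\quad\text{for all }s,a.
\end{equation}
We first record the obstruction mentioned in the introduction.

\begin{proposition}\label{prop:slide}
Let $d\ge2$ and $1\le K\le\infty$. If $V$ is $C^K$ on a nonempty open subset of some $f_a(\s)$, then a $C^K$ model $g\ne f$ satisfies \eqref{eq:level}.
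\end{proposition}

Indeed, that open set contains a $C^K$ chart in which $V$ is either constant or the first coordinate. Take a nontrivial diffeomorphism $\varphi$, compactly supported in the chart, that changes only the second coordinate, and replace $f_a$ by $\varphi\circ f_a$.

\subsection{Theory for Exact Values}
On the chaotic set, no smooth alternative to the true dynamics survives.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\begin{theorem}[Identifiability from One Task]\label{thm:exact}
For almost every reward the following holds. Let $s$ be an interior state such that $f_a(s)$ lies in the chaotic set. Then every smooth map $g_a:\s\to\s$ with $V\circ g_a=V\circ f_a$ near $s$ satisfies $g_a(s)=f_a(s)$.
\end{theorem}
\end{tcolorbox}

The action $a$ need not be optimal, and there is no condition relating $\gamma$ to the strength of the chaos.

All three theorems are proved in the Appendix. The idea is as follows. Positive entropy supplies many states, within distance $e^{-cn}$ of each other, whose trajectories visit separate places before time $n$. Small changes to the reward at those places change the values of these states almost independently. On the other hand, at scale $e^{-cn}$ a smooth model is essentially a Taylor polynomial, and its number of coefficients does not grow with $n$. A wrong model would have to satisfy an unbounded number of independent random equations with a bounded number of unknowns.

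For hyperbolic closed loops this gives an exact criterion. Recall that a diffeomorphism satisfies Axiom~A if its nonwandering set is hyperbolic and is the closure of its periodic points.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\begin{theorem}[Dichotomy for a Fixed Policy]\label{thm:axiomA}
Let $|\A|=1$, let $\s$ have no boundary and dimension $d\ge2$, and let $F$ be an Axiom~A diffeomorphism. For almost every reward, $V$ determines $F$ among smooth maps if and only if $F$ has no attracting periodic orbit.
\end{theorem}
\end{tcolorbox}

\subsection{Theory for Approximate Values}
The chaotic set depends on the optimal policy. We now give a condition on the environment alone that yields recovery everywhere, with an error bound.

\begin{definition}[Expanding Dynamics]
The dynamics are \emph{$\lambda$-expanding}, where $\lambda>1$, if $\s$ has no boundary and carries a Riemannian metric with $\|Df_a\,v\|\ge\lambda\|v\|$ for all actions $a$ and tangent vectors $v$.
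\end{definition}

This is a local reverse Lipschitz condition on the dynamics. We assume nothing about the value function, the optimal policy or its action gaps.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\begin{theorem}[Rate of Recovery]\label{thm:rate}
Let the dynamics be $\lambda$-expanding, and let
\[
0<p'<p:=\max\Big\{1,\ \frac{\log\lambda}{\log(1/\gamma)}\Big\}.
\]
There is an integer $K=K(f,\gamma,p')$ such that, for almost every reward and every $R$, there is a constant $C$ with the following property. If $\varepsilon\ge0$, and a model $g$ with $\|g\|_{C^K}\le R$ is $\varepsilon$-consistent with an $\varepsilon$-accurate $\widehat Q$, then
\[
\max_{s,a}|g_a(s)-f_a(s)|\le C\varepsilon^{p'}.
\]
\end{theorem}
\end{tcolorbox}

For $R\ge\|f\|_{C^K}$ a consistent model exists, namely $f$. Hence any model in this class whose Bellman residual is at most $(1+\gamma)\varepsilon$ attains the bound. The exponent is arbitrarily close to $1$ for every $\gamma$, and exceeds $1$ once $\gamma\lambda>1$.

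\section{Examples}
\paragraph{The exponent is sharp.}
Let $\s=\R^d/\mathbb Z^d$ and $f_a(s)=\lambda s+t_a$, with an integer $\lambda\ge2$. Trajectories that use the same actions separate by at most a factor $\lambda$ per step. So for every smooth reward, $V$ is H\"older with every exponent $\alpha<1/p$; see \eqref{eq:holder}. Let $Q^v$ be the optimal value function of the shifted dynamics $f_a+v$. The contraction property gives
\[
\|Q^v-Q\|_\infty\le\frac{\gamma}{1-\gamma}\,\|V(\cdot+v)-V\|_\infty\le C|v|^\alpha .
\]
Two environments at distance of order $\varepsilon^{1/\alpha}$ therefore share an $\varepsilon$-accurate value function, and no method can guarantee an exponent above $p$. For $\lambda=2$, the optimal exponent is about $6.6$ when $\gamma=0.9$ and about $69$ when $\gamma=0.99$.

\paragraph{The required smoothness must depend on $\gamma$.}
In the same example, take $d\ge2$ and one action with $t_a=0$. Then $V(s)=\sum_j\gamma^jr(\lambda^js)$ is $C^K$ whenever $\gamma\lambda^K<1$. For such $K$, Proposition~\ref{prop:slide} gives a wrong $C^K$ model with the same values. Theorem~\ref{thm:rate} shows that, for almost every reward, no wrong $C^\infty$ model exists.

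\paragraph{Contracting directions are allowed.}
The cat map $(s_1,s_2)\mapsto(2s_1+s_2,\,s_1+s_2)$ satisfies Axiom~A and has no attracting periodic orbit. By Theorem~\ref{thm:axiomA}, one typical value function determines it among smooth maps. This rules out even errors along the stable direction, whose effect on a trajectory decays exponentially.

\section{Discussion}
Invertibility of the value function is not necessary for inferring a model. A level set may contain a continuum of candidates for each successor state, and yet only one choice of candidates varies smoothly with the current state. Whether this happens depends on the closed loop. Near a stable periodic orbit of a smooth policy, one value function cannot determine the model when $d\ge2$. On the chaotic set it typically does.

These are statements about information. We give no efficient algorithm for finding a consistent model. The constant $C$ depends on the reward and is not estimated, so Theorem~\ref{thm:rate} describes the limit of small $\varepsilon$. Determinism is essential to the argument, since noise can smooth the value function \citep{harder}. Finally, for general optimal policies we have not characterized the identifiable transitions. There may be regions outside the chaotic set on which $V$ is not smooth, and neither Theorem~\ref{thm:exact} nor Proposition~\ref{prop:slide} applies to them.

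\begin{thebibliography}{99}\small
\bibitem[Adamczyk(2025)]{adamczyk} Adamczyk, J. 2025. Inferring transition dynamics from value functions. arXiv:2501.09081.
\bibitem[Batra(2026)]{batra} Batra, N. 2026. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.
\bibitem[Bernard and Contreras(2008)]{bernard} Bernard, P.; and Contreras, G. 2008. A generic property of families of Lagrangian systems. \emph{Annals of Mathematics}, 167.
\bibitem[Bowen(1975)]{bowen} Bowen, R. 1975. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Springer.
\bibitem[Cowieson(2002)]{cowieson} Cowieson, W. J. 2002. Absolutely continuous invariant measures for most piecewise smooth expanding maps. \emph{Ergodic Theory and Dynamical Systems}, 22.
\bibitem[Grimm et~al.(2020)]{grimm} Grimm, C.; Barreto, A.; Singh, S.; and Silver, D. 2020. The value equivalence principle for model-based reinforcement learning. \emph{NeurIPS}.
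\bibitem[Harder and Peitz(2024)]{harder} Harder, H.; and Peitz, S. 2024. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.
\bibitem[Hunt et~al.(1992)]{hunt} Hunt, B. R.; Sauer, T.; and Yorke, J. A. 1992. Prevalence: A translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS}, 27.
\bibitem[Letcher et~al.(2026)]{letcher} Letcher, A.; Fellows, M.; Goldie, A. D.; Richens, J.; Foerster, J. N.; and Richardson, O. 2026. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173.
\bibitem[Ng et~al.(1999)]{ng} Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}.
\bibitem[Ornstein and Weiss(1993)]{ornstein} Ornstein, D. S.; and Weiss, B. 1993. Entropy and data compression schemes. \emph{IEEE Transactions on Information Theory}, 39.
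\bibitem[Ren and Shen(2021)]{ren} Ren, H.; and Shen, W. 2021. A dichotomy for the Weierstrass-type functions. \emph{Inventiones Mathematicae}, 226.
\bibitem[Sauer et~al.(1991)]{sauer} Sauer, T.; Yorke, J. A.; and Casdagli, M. 1991. Embedology. \emph{Journal of Statistical Physics}, 65.
\bibitem[Shields(1996)]{shields} Shields, P. C. 1996. \emph{The Ergodic Theory of Discrete Sample Paths}. AMS.
\bibitem[Viana and Oliveira(2016)]{viana} Viana, M.; and Oliveira, K. 2016. \emph{Foundations of Ergodic Theory}. Cambridge University Press.
\bibitem[Walters(1982)]{walters} Walters, P. 1982. \emph{An Introduction to Ergodic Theory}. Springer.
\bibitem[Wang et~al.(2023)]{wang} Wang, T.; Herbert, S.; and Gao, S. 2023. Fractal landscapes in policy optimization. \emph{NeurIPS}.
\bibitem[Yamaguti and Hata(1983)]{yamaguti} Yamaguti, M.; and Hata, M. 1983. Weierstrass's function and chaos. \emph{Hokkaido Mathematical Journal}, 12.
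\end{thebibliography}

\clearpage
\appendix
\section{Appendix: Proofs}

Fix $r_0$ and $\tau$; ``almost surely'' refers to \eqref{eq:reward}. An unnumbered constant $C$ may change from line to line, but never depends on $n$ or on a quantity tending to zero. Choose $L\ge2$ so that each $f_a$ is $L$-Lipschitz and
\begin{equation}\label{eq:local}
|f_a(x)-f_a(y)|\ge|x-y|/L\quad\text{whenever }|x-y|\le1/L .
\end{equation}

A \emph{word} $w$ is a finite sequence of actions, and $f_w$ is the corresponding composition. Let $Q(x,w)$ be the best return from $x$ among action sequences that begin with $w$. The word is \emph{optimal at $x$} if $Q(x,w)=V(x)$.

Fix $\alpha\in(0,1]$ with $\gamma L^\alpha<1$. Under the same actions, the returns from $x$ and $y$ differ by at most $C\sum_j\gamma^j(L^j|x-y|)^\alpha$. This gives the familiar bound
\begin{equation}\label{eq:holder}
|Q(x,w)-Q(y,w)|\le H|x-y|^\alpha,
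\end{equation}
with $H$ independent of $w$ and $\xi$. The empty word gives the same bound for $V$.

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{theorem*}
Almost surely, if $s$ is interior, $f_a(s)$ is in the chaotic set, and $g_a$ is smooth with $V\circ g_a=V\circ f_a$ near $s$, then $g_a(s)=f_a(s)$.
\end{theorem*}

Put $l_n=\lceil n^{1/3}\rceil$ and $\sigma_n=6e^{-l_n}$. A \emph{bump at $x$} is a function $\chi_z\in\Psi_{l_n}$ with $|z-x|<e^{-l_n}/2$. It equals $1$ within distance $\sigma_n/12$ of $x$, and its support lies within distance $\sigma_n/2$ of $x$.

An \emph{$(n,\theta)$-probe} for the action $a$ is a list $E$ of $n^3$ states with the following data. Each $s\in E$ has an optimal trajectory $(x_j(s))_{j\ge0}$ starting at $f_a(s)$, and a set $I(s)\subset\{0,\dots,n-1\}$ of at least $(1-\theta)n$ times. We require that
\begin{itemize}
\item[(P1)] the points $x_m(s)$, for $s\in E$ and $m\in I(s)$, are pairwise more than $\sigma_n$ apart;
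\item[(P2)] $|x_m(s)-x_j(s)|>\sigma_n$ whenever $m\in I(s)$, $j\le n^2$ and $j\ne m$.
\end{itemize}
Lemma~\ref{lem:entropy} will supply probes. Lemmas~\ref{lem:signal}--\ref{lem:coarse} show that probes detect wrong models.

\begin{lemma}[Entropy separates trajectories]\label{lem:entropy}
Let $F$ be a Lipschitz self-map of a compact set $Y\subset\s$, with an ergodic invariant probability measure $\mu$ of positive entropy. Let $G\subset Y$ be Borel with $\mu(G)>0$, let $\Phi:G\to\s$ be Borel, and let $0<\theta<1$. There is $c>0$ such that for all large $n$ there are $u_1,\dots,u_{n^3}\in G$ with the following properties. The points $\Phi(u_i)$ form a set of diameter at most $e^{-cn}$. For each $i$, at least $(1-\theta)n$ times $m<n$ satisfy
\begin{equation}\label{eq:isolated}
|F^mu_i-F^ju_{i'}|>3\sigma_n\quad\text{for all }(i',j)\ne(i,m)\text{ with }j\le n^2 .
\end{equation}
\end{lemma}

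\begin{proof}
Partition $Y$ by a cubic grid, and call the partition $\mathcal P$. If the mesh is small, then $h=h_\mu(F,\mathcal P)>0$ for every translate of the grid \citep[Theorem 8.3]{walters}. Let $N(t)$ be the measure of the $t$-neighborhood of the grid hyperplanes. Its average over translates is $O(t)$. Hence some translate has $\sum_kkN(2^{-k})<\infty$, and we use that translate.

Let $L_1\ge1$ be a Lipschitz constant of $F$, and let $k$ be the largest integer with $(2L_1)^{-k}\ge3\sigma_n$. Then $k$ is of order $n^{1/3}$. The \emph{block} of $u$ is the sequence of cells containing $u,\dots,F^{k-1}u$. Fix a small $\eta\in(0,\theta/4)$, and call $u$ \emph{good} if
\begin{itemize}
\item[(a)] every point of $Y$ within $3\sigma_n$ of $u$ has the same block;
\item[(b)] the set of points with this block has measure at least $e^{-k(h+\eta)}$;
\item[(c)] none of $Fu,\dots,F^{n^2}u$ has this block.
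\end{itemize}
Condition (a) fails with probability at most $kN(2^{-k})\to0$. Almost surely, the block of $u$ has measure $e^{-k(h+o(1))}$ by the Shannon--McMillan--Breiman theorem, and it first recurs at time $e^{k(h+o(1))}$ by the Ornstein--Weiss theorem \citep{ornstein,shields}. So $u$ is good with probability tending to one.

Let $G_n$ consist of the $u\in G$ for which all but $\eta n$ of $u,\dots,F^{n-1}u$ are good, and whose cylinder of length $n$ has measure at most $e^{-n(h-\eta)}$. Invariance, Markov's inequality and the Shannon--McMillan--Breiman theorem give $\mu(G_n)\to\mu(G)$. We claim that for every set $\mathcal D$ of at most $n^6$ blocks,
\begin{equation}\label{eq:dictionary}
\mu\{u\in G_n:\ F^mu\text{ has its block in }\mathcal D\text{ for at least }\theta n/2\text{ times }m<n\}\le e^{-\theta hn/4}.
\end{equation}

To see this, give each block in $\mathcal D$ the cost $\log(3n^6)$. Give any other block the cost $\log3+k(h+\eta)$ if it satisfies (b), and $\log3+k\log|\mathcal P|$ otherwise. Then $\sum e^{-\mathrm{cost}}\le1$, so at most $e^t$ block sequences of a given length have total cost at most $t$. For $u$ as in \eqref{eq:dictionary}, the blocks at the times $m<n$ cost at most $nkb$ in total, where
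\[
b=(1-\theta/2)(h+\eta)+\eta\log|\mathcal P|+o(1).
\]
The blocks in some residue class of times modulo $k$ therefore cost at most $nb$. Together with the first $k$ cells, they determine the cylinder of length $n$. The measure in \eqref{eq:dictionary} is thus at most $k|\mathcal P|^ke^{nb}e^{-n(h-\eta)}$, which proves the claim for small $\eta$.

Put $c=\theta h/(10d)$. By the pigeonhole principle, some $G_n'\subset G_n$ has $\diam\Phi(G_n')\le e^{-cn}$ and $\mu(G_n')\ge e^{-\theta hn/10}/C$. Draw the $u_i$ independently from $\mu(\cdot\mid G_n')$. For each $i$, apply \eqref{eq:dictionary} to $u_i$, with $\mathcal D$ the set of blocks of $F^ju_{i'}$ for $i'\ne i$ and $j\le n^2$. With probability tending to one, every $u_i$ has fewer than $\theta n/2$ times $m<n$ whose block is in its set $\mathcal D$.

Discard these times, and the at most $\eta n$ times that are not good. Also discard the times whose block occurred earlier in the same trajectory. There are at most $\eta n$ of these, because the latest earlier occurrence violates (c) and determines the discarded time. Every remaining time satisfies \eqref{eq:isolated}, by (a) and (c).
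\end{proof}

A \emph{test sequence of rate $\kappa$} is a sequence of non-random sets $S_n\subset\s$ with $|S_n|\le e^{\kappa n}$ for large $n$. A non-random set $\N$ of rewards has \emph{word rate $\zeta$} if the following holds for large $T$: for each set of states of diameter at most $L^{-2T}$, at most $e^{\zeta T}$ words of length $T$ are optimal at some point of the set for some reward in $\N$. The set of all rewards has word rate $\log|\A|$.

Given optimal trajectories $(x_j)$ from $f_a(s)$ and $(y_j)$ from $g_a(s)$, and a function $\psi$ of the state, write
\[
\Delta_s(\psi)=\sum_{j\ge0}\gamma^j\big(\psi(x_j)-\psi(y_j)\big).
\]

\begin{lemma}[Many constraints, few parameters]\label{lem:signal}
Let $(S_n)$ have rate $\kappa$, let $\N$ have word rate $\zeta$, let $c,\beta>0$, and let
\[
C_*>\beta+\kappa+\frac{2\zeta\beta}{\log(1/\gamma)}.
\]
There is $K=K(f,\gamma,c,\beta,C_*)$ such that almost surely, if $r\in\N$, the following holds for every $R$ and all large $n$.

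Let $E$ be a list of $n^3$ states of $S_n$ with diameter at most $e^{-cn}$, and let $\|g_a\|_{C^K}\le R$. Suppose that there are action-independent functions $\psi_s\in\Psi_{l_n}$, $s\in E$, with disjoint supports, and choices of optimal trajectories for which $|\Delta_s(\psi_s)|\ge e^{-\beta n}$ for all $s\in E$. Then
\[
\max_{s\in E}|V(g_a(s))-V(f_a(s))|>e^{-C_*n}.
\]
\end{lemma}

\begin{proof}
It suffices to treat a fixed integer $R$. Let $T$ be the least integer with $\gamma^T/(1-\gamma)\le e^{-\beta n}/8$, so that $T=\beta n/\log(1/\gamma)+O(1)$. Fix $B>\max\{C_*/\alpha,\ 2\beta\log L/\log(1/\gamma)\}$ and an integer $K>B/c$. Suppose that the conclusion fails at $n$.

\emph{Step 1: a diagonal system.} Let $\Delta^T_s$ be the sum $\Delta_s$ restricted to $j<T$. Then $|\Delta_s^T(\psi_s)|\ge\frac34e^{-\beta n}$. The two truncated trajectories of each $s$ meet at most $2T$ of the supports. A directed graph with out-degrees at most $2T$ has an independent set containing at least a fraction $1/(4T+1)$ of its vertices. We can therefore select $s_1,\dots,s_n$ from $E$ so that, writing $\psi_k=\psi_{s_k}$,
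\begin{equation}\label{eq:diagonal}
\big(\Delta^T_{s_i}(\psi_k)\big)_{i,k\le n}\text{ is diagonal, with diagonal entries of modulus at least }\tfrac34e^{-\beta n}.
\end{equation}
Let $w_i$ and $w_i'$ be the first $T$ actions of the two trajectories of $s_i$.

\emph{Step 2: counting.} The states $s_i$ lie in one chart. At these states $g_a$ is within $Ce^{-cKn}=o(e^{-Bn})$ of a polynomial of degree less than $K$ with bounded coefficients. The number of coefficients does not depend on $n$. By rounding them we see that, for given $s_1,\dots,s_n$, all possible tuples $(g_a(s_i))_{i\le n}$ lie in $e^{O(n)}$ fixed cells of $\s^n$, each of diameter at most $e^{-Bn}$ in every component.

A \emph{record} consists of $a$, the $s_i$, the $\psi_i$, a cell, and the words $w_i,w_i'$. Since $e^{-Bn}\le L^{-2T}$, each word comes from a non-random list of at most $e^{\zeta T}$ words once the other entries are given. Also $|\Psi_{l_n}|=e^{o(n)}$. The number of records is therefore at most
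\begin{equation}\label{eq:records}
\exp\Big(\Big(\kappa+\frac{2\zeta\beta}{\log(1/\gamma)}+o(1)\Big)n^2\Big).
\end{equation}

Keep a record only if its $\psi_i$ have disjoint supports and its cell contains a tuple $(\bar y_i)$ for which \eqref{eq:diagonal} holds, where the trajectories are now obtained by playing $w_i$ from $f_a(s_i)$ and $w_i'$ from $\bar y_i$. This condition does not involve $r$. Fix one such tuple for each record kept, and define
\[
G_i(r)=Q(f_a(s_i),w_i)-Q(\bar y_i,w_i').
\]
The record from Step 1 is kept, and its words are optimal at $f_a(s_i)$ and $g_a(s_i)$. By \eqref{eq:holder}, it satisfies $\|G(r)\|_\infty\le e^{-C_*n}+He^{-\alpha Bn}\le2e^{-C_*n}$.

\emph{Step 3: the probability of one record.} Fix all coefficients other than $\xi_{\psi_1},\dots,\xi_{\psi_n}$, and change these by a vector $t$. The reward changes by at most $\rho=\tau e^{-l_n^2}\|t\|_\infty$ in the supremum norm, because the supports are disjoint and $|\psi_i|\le1$. Each of the two terms of $G_i$ is a sum of $T$ discounted rewards plus $\gamma^TV$ at a fixed state. By \eqref{eq:diagonal}, for some $i$ the finite sums contribute a change of modulus at least $\frac34e^{-\beta n}\rho$. The two terminal values contribute at most $2\gamma^T\rho/(1-\gamma)\le\frac14e^{-\beta n}\rho$, however the optimal policy changes.

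So the set of coefficient vectors with $\|G\|_\infty\le2e^{-C_*n}$ has $\ell_\infty$-diameter at most $8\tau^{-1}e^{l_n^2+(\beta-C_*)n}$. Its probability is at most $\exp((\beta-C_*+o(1))n^2)$. The product of this bound and \eqref{eq:records} is summable in $n$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

The quantity $\Delta_s$ could be too small if the two trajectories nearly merged. The next lemma excludes this when their values agree.

\begin{lemma}[No merging]\label{lem:merge}
For a test sequence of rate $\kappa$ there are $C_1,C_2$, depending only on $f,\gamma,\kappa$, such that almost surely the following holds for large $n$. If $x\in f_a(S_n)$ and $y\in\s$ satisfy $|x-y|\ge e^{-n}$ and $|V(x)-V(y)|\le e^{-C_1n}$, then $|f_w(x)-f_{w'}(y)|\ge e^{-C_2n}$ for all words $w,w'$ of length at most $2n$.
\end{lemma}

\begin{proof}
Fix a finite partition of $\s$ into sets of diameter at most $1/L$. For each $(x,w,w')$, consider the states $y$ with $|x-y|\ge e^{-n}$ and $|f_w(x)-f_{w'}(y)|<e^{-C_2n}$. Group them by the sequence of sets that they visit under $w'$. By \eqref{eq:local}, each group has diameter at most $2L^{2n}e^{-C_2n}$. Choose a representative $\bar y$ from each nonempty group. This produces at most $e^{C_0n}$ non-random pairs $(x,\bar y)$, where $C_0$ does not depend on $C_2$.

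Adding $t\,(s^{(i)}-\gamma f_a(s)^{(i)})$ to the reward adds $ts^{(i)}$ to $V(s)$, by telescoping. Use the coefficient in $\Psi_0$ for the largest coordinate of $x-\bar y$. This gives
\[
\mathbb P\big(|V(x)-V(\bar y)|\le2e^{-C_1n}\big)\le Ce^{(1-C_1)n}.
\]
Take $C_1=C_0+2$. Almost surely none of these events occurs for large $n$. Now take $C_2>2\log L+C_1/\alpha$. By \eqref{eq:holder}, $V$ varies by at most $e^{-C_1n}$ on each group, so no group contains a state $y$ with $|V(x)-V(y)|\le e^{-C_1n}$.
\end{proof}

\begin{lemma}[Probes detect errors]\label{lem:coarse}
For a test sequence of rate $\kappa$ and $c>0$ there are $K,C_3$, depending only on $f,\gamma,\kappa,c$, such that almost surely the following holds for every $R$ and all large $n$. Let $E\subset S_n$ be an $(n,\frac12)$-probe for $a$ with diameter at most $e^{-cn}$. If $\|g_a\|_{C^K}\le R$ and $|V\circ g_a-V\circ f_a|\le e^{-C_3n}$ on $E$, then $|g_a(s)-f_a(s)|<e^{-n}$ for some $s\in E$.
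\end{lemma}

\begin{proof}
We take $C_3\ge C_1$, and suppose that $|g_a-f_a|\ge e^{-n}$ on $E$. Fix $s\in E$, a time $m\in I(s)$, a bump $\chi_z$ at $x_m$, and an optimal trajectory $(y_j)$ from $g_a(s)$. Put $M=\sum_j\gamma^j\chi_z(y_j)$. By (P2),
\[
\Delta_s(\chi_z)=\gamma^m-M+O(\gamma^{n^2}).
\]
If $M\le\gamma^m/2$, this is at least $\gamma^n/4$. Otherwise the times $j\le2n$ contribute at least $\gamma^n/4$ to $M$. At those times $|y_j-x_m|\ge e^{-C_2n}$, by Lemma~\ref{lem:merge}. The function $\chi_z|\cdot-x_m|^2$ is nonnegative and vanishes at $x_j$ for every $j\le n^2$, so
\[
-\Delta_s\big(\chi_z|\cdot-x_m|^2\big)\ge\tfrac14\gamma^ne^{-2C_2n}-O(\gamma^{n^2}).
\]
This function is a linear combination of $\chi_z$, the $\chi_zs^{(i)}$ and $\chi_z|s|^2$, with bounded coefficients.

In both cases, some action-independent $\psi_s\in\Psi_{l_n}$ supported within $\sigma_n/2$ of $x_m$ has $|\Delta_s(\psi_s)|\ge e^{-\beta n}$, where $\beta=\log(1/\gamma)+2C_2+1$. These supports are disjoint by (P1). Lemma~\ref{lem:signal}, applied to the set of all rewards, gives a contradiction if $C_3$ is large enough.
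\end{proof}

The optimal policy depends on $r$, whereas test sequences must not. We handle this by listing candidate policies in advance. Let $\mathcal B$ be the family of closed balls in $\s$ with rational radii and centers in a fixed countable dense set. A \emph{rule} assigns actions to finitely many of these balls, consistently on overlaps. There are countably many rules. Each rule $\pi$ defines a Lipschitz map $F_\pi$ on the union of its balls. The states whose $F_\pi$-trajectories never leave this union form a compact set $Y_\pi$.

Call a rule \emph{valid} for $r$ if its balls avoid $\T$ and its actions are optimal. Every compact subset of $\s\setminus\T$ is covered by the balls of a valid rule.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For each rule $\pi$, action $a$, ball $B\in\mathcal B$ and integer $\nu\ge1$, consider the compact set
\[
\big\{(s,u)\in B\times Y_\pi:\ f_a(s)\in Y_\pi,\ \ |F_\pi^jf_a(s)-F_\pi^ju|\le\nu e^{-j/\nu}\text{ for all }j\big\}.
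\]
Let $G$ be its projection to $Y_\pi$. For $u\in G$ let $\Phi(u)$ be the lexicographically least $s$ paired with $u$; this map is Borel. If some ergodic measure of $F_\pi$ with positive entropy gives $G$ positive mass, fix one and apply Lemma~\ref{lem:entropy} with $\theta=\frac14$. The points $\Phi(u_i)$ form a test sequence $S_n$ with $\diam S_n\le e^{-cn}$. Almost surely, Lemma~\ref{lem:coarse} holds for all of these countably many sequences.

If $\pi$ is valid, these points form an $(n,\frac12)$-probe for large $n$. Indeed, the trajectory $(x_j)$ from $f_a(\Phi(u_i))$ is within $\sigma_n/2$ of $F_\pi^ju_i$ for $j\ge\sqrt n$. From the times satisfying \eqref{eq:isolated}, discard those below $\sqrt n$. Also discard those $m$ for which $F_\pi^mu_i$ is within $3\sigma_n/2$ of some $x_j$ with $j<\sqrt n$. By \eqref{eq:isolated}, each $j$ removes at most one $m$. At least $n/2$ times remain, and they satisfy (P1) and (P2).

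Now let $s$ and $g_a$ be as in the theorem, and suppose that $g_a(s)\ne f_a(s)$. Choose $B\in\mathcal B$ with $s$ in its interior, on which $V\circ g_a=V\circ f_a$ and $|g_a-f_a|$ is bounded away from zero. The set $f_a(B)$ contains an open neighborhood of $f_a(s)$, and this neighborhood is chaotic. By Definition~\ref{def:chaos}, a test sequence was constructed for $a$, $B$, some valid rule and some $\nu$. Lemma~\ref{lem:coarse} then gives, for every large $n$, a point of $B$ where $|g_a-f_a|<e^{-n}$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:axiomA}}
\begin{theorem*}
For one action, $d\ge2$ and an Axiom~A diffeomorphism $F$ of a manifold without boundary, almost surely $V$ determines $F$ among smooth maps if and only if $F$ has no attracting periodic orbit.
\end{theorem*}

\begin{proof}
Near an attracting periodic orbit, which is hyperbolic, the derivatives of $F^j$ of each order are bounded uniformly in $j$. So $V=\sum_j\gamma^jr\circ F^j$ is smooth there, and Proposition~\ref{prop:slide} applies.

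For the converse we use the following facts about smooth Axiom~A diffeomorphisms \citep[Chapters 3 and 4]{bowen}. The basins of the attractors together have full volume. Each point in the basin of an attractor $\Lambda$ eventually lands on the local stable manifold of a point of $\Lambda$. These manifolds vary continuously and are contracted exponentially. An attractor that is not a periodic orbit carries an ergodic measure $\mu$ of positive entropy with full support.

Suppose that no attractor is periodic, and let $U$ be a nonempty open set. For some $k$, the open set $F^kU$ meets the local stable manifold of a point of an attractor $\Lambda$. It therefore meets the local stable manifolds of all points in a nonempty relatively open set $\Lambda'\subset\Lambda$. Since $\mu(F^{-k}\Lambda')>0$, the set $U$ is chaotic. The chaotic set is thus all of $\s$, and Theorem~\ref{thm:exact} applies.
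\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{theorem*}
For $\lambda$-expanding dynamics and $0<p'<p$, there is $K$ such that almost surely, for every $R$, all models with $\|g\|_{C^K}\le R$ that are $\varepsilon$-consistent with an $\varepsilon$-accurate estimate satisfy $\max_{s,a}|g_a(s)-f_a(s)|\le C\varepsilon^{p'}$.
\end{theorem*}

In this subsection balls, volumes and $\dist$ refer to the Riemannian metric. Its distance is equivalent to the Euclidean one, and we take $L$ to be a Lipschitz constant for both. We extend $F$ to $\T$ by breaking ties in a fixed order.

We use the standard properties of smooth expanding maps \citep[Chapter 11]{viana}, which hold uniformly over compositions of the $f_a$. Each $f_a$ is a finite covering, and it multiplies sufficiently small distances by at least $\lambda$. There is $\delta_0>0$ such that, for every word $w$ and state $x$, the map $f_w$ has an inverse branch on $B(f_w(x),\delta_0)$ sending $f_w(x)$ to $x$. This branch is $\lambda^{-|w|}$-Lipschitz, and its Jacobian varies by a factor bounded independently of $w$ and $x$. Distinct branches of $f_w$ on the same ball have disjoint images.

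Call a state \emph{periodic} if it is fixed by $f_w$ for some nonempty word $w$. Each such map has finitely many fixed points, so there are countably many periodic states.

The first task is to show that switching between actions cannot destroy the chaos. Write $\T_\eta$ for the closed $\eta$-neighborhood of $\T$.

\begin{lemma}[Ties are rare]\label{lem:ties}
Almost surely: (i) no periodic state is a tie; (ii) $\vol(\T_\eta)\le C\eta^{\alpha/2}$ for all $\eta>0$; (iii) for some $D$, every state has at most $D$ optimal infinite action sequences.
\end{lemma}

\begin{proof}
(i) Fix a state $v$. The value $V(v)$ is convex in each $\xi_\psi$, so almost surely it is differentiable in each of them. The return of an optimal trajectory is a supporting affine function. Hence all optimal trajectories from $v$ have the same discounted sum of $\psi$. Take $\psi=\chi_z\mathbf 1[a=b]$ with $\chi_z(v)=1$ and let $l\to\infty$. All optimal trajectories then have the same discounted number of visits to $(v,b)$. If $b$ and $b'\ne b$ were both optimal at $v$, stationary optimal policies choosing $b$ and $b'$ there would contradict this. Now take the union over the periodic states $v$.

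For (ii) and (iii) we prove a local estimate. Let $v_1,\dots,v_m$ be distinct non-periodic states, and let $b_i\ne b_i'$ be actions. We claim that there are non-random neighborhoods $O_i$ of $v_i$ such that
\begin{equation}\label{eq:smallball}
\mathbb P\Big(\max_i|Q(u_i,b_i)-Q(u_i,b_i')|\le\eta\Big)\le C\eta^m\quad\text{for all }(u_i)\in O_1\times\dots\times O_m .
\end{equation}
Since no $v_i$ is periodic, we can order them so that a nonempty word maps $v_i$ to $v_k$ only if $i<k$. Given $T$, choose a large level $l$, functions $\chi_{z_i}\in\Psi_l$ with disjoint supports, and small $O_i$, so that $\chi_{z_i}=1$ on $O_i$ and no word of length $1,\dots,T$ maps a point of $O_i$ into the support of $\chi_{z_k}$ with $k\le i$.

Add $\sum_kt_k\chi_{z_k}\mathbf 1[a=b_k]$ to the reward, and let $e_i$ be the resulting change in $Q(u_i,b_i)-Q(u_i,b_i')$. Bounding the change in the return of every trajectory gives
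\[
|e_i-t_i|\le\frac2{1-\gamma}\Big(\sum_{k>i}|t_k|+\gamma^T\|t\|_1\Big).
\]
Downward induction on $i$ yields $\|t\|_1\le C'(\|e\|_\infty+\gamma^T\|t\|_1)$, with $C'$ depending only on $m$ and $\gamma$. Choose $T$ so that $C'\gamma^T\le\frac12$. Then $\|t\|_1\le2C'\|e\|_\infty$, and \eqref{eq:smallball} follows by conditioning on all other coefficients. For each choice of actions, countably many such products cover all tuples of distinct non-periodic states. We fix these countable covers.

(ii) Take $m=1$. For each set $O$ of the cover, the expected volume of $\{u\in O:|Q(u,b)-Q(u,b')|\le\eta\}$ is $O(\eta)$. By Markov's inequality and Borel--Cantelli along $\eta=2^{-k}$, this volume is almost surely $O(\sqrt\eta)$. By (i) and compactness, finitely many sets $O$ cover a neighborhood of the set where $b$ and $b'$ are both optimal. Within distance $\eta$ of that set, $|Q(\cdot,b)-Q(\cdot,b')|\le C\eta^\alpha$. This proves (ii).

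(iii) Take $m>d/\alpha$. Fix words $w_1,\dots,w_m$, pairs of actions, and one product from the cover. The set of $x$ with $f_{w_i}(x)\in O_i$ for all $i$ has an $\eta$-net of size $O(\eta^{-d})$. If all $m$ differences in \eqref{eq:smallball} vanish at $u_i=f_{w_i}(x)$ for some such $x$, they are $O(\eta^\alpha)$ at a net point. This has probability $O(\eta^{\alpha m-d})$, which tends to zero. So almost surely fewer than $m$ distinct ties are reachable from any state. By (i), a trajectory visits each tie at most once. The tree of optimal action sequences thus branches fewer than $m$ times along each path, and we may take $D=|\A|^m$.
\end{proof}

Here is the consequence of (iii) that we need. A given word is optimal on a closed set of pairs (state, continuous reward), in the supremum norm. By compactness, for each $k$ there are $\delta_k\in(0,\delta_0)$ and a neighborhood $\N$ of $r$ such that, on each ball of radius $\delta_k$, at most $D$ words of length $k$ are optimal at some point for some reward in $\N$. Choosing a word $k$ letters at a time gives the following bound.
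\begin{itemize}
\item[($*$)] For each state $u$, at most $D^{\lceil T/k\rceil}$ words $w$ of length $T$ are played by an optimal trajectory, for a reward in $\N$, that stays at distance less than $\delta_k$ from the trajectory obtained by playing $w$ from $u$.
\end{itemize}
In particular, for every $\zeta>0$, almost surely $r$ has a neighborhood of word rate $\zeta$. We may take this neighborhood from a fixed countable base.

Say that a closed ball $P$ \emph{covers} a closed ball $P'$ \emph{in time $t$ with margin $\eta>0$} if some compact $P_0\subset P$ has $F^tP_0\supset P'$ and $\dist(F^jP_0,\T)\ge\eta$ for all $j<t$. Coverings can be composed: the times add, and the margin is the smaller of the two.

\begin{lemma}[Small balls reach chaos]\label{lem:growth}
There is $A_0\ge1$, depending only on $f$ and $\gamma$, such that almost surely there is a finite family of balls in $\mathcal B$ with the following two properties. Each has positive mass for some ergodic measure of $F$ with positive entropy whose support avoids $\T$. Every ball of sufficiently small radius $\rho$ covers one of them in time at most $3A_0\log(1/\rho)$ with margin $\rho^{A_0}$.
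\end{lemma}

\begin{proof}
\emph{Step 1: a density bound.} For each $\zeta>0$ there is $C$ such that, for every ball $P$ of radius $\rho$, every $j$ and every Borel set $Z$,
\begin{equation}\label{eq:density}
\vol\{x\in P:F^jx\in Z\}\le Ce^{\zeta j}(\rho+\lambda^{-j})^d\vol(Z).
\end{equation}
The left side equals $\int_Z\sum_xJ(x)^{-1}dz$. Here the sum is over $x\in P$ with $F^jx=z$, and $J(x)$ is the Jacobian at $x$ of the word of length $j$ played from $x$. Choose $k>\zeta^{-1}\log D$. Pull $B(z,\delta_k)$ back to each such $x$ along its word. The resulting set has volume at least $J(x)^{-1}/C$ and lies within $\delta_k\lambda^{-j}$ of $P$. Sets belonging to the same word are disjoint, so by ($*$) no point lies in more than $De^{\zeta j}$ of the sets. Summing their volumes proves \eqref{eq:density}.

\emph{Step 2: from radius $\rho$ to radius $\sqrt\rho$.} Let $P$ have small radius $\rho$. Let $t$ be the least integer with $\lambda^{-\alpha t/2}\le\rho^d$, and put $\eta_j=\sqrt\rho\,\lambda^{j-t}$. By \eqref{eq:density} and Lemma~\ref{lem:ties}(ii), the points $x\in P$ with $\dist(F^jx,\T)\le2\eta_j$ for some $j<t$ have volume at most
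\[
Ce^{\zeta t}\sum_{j<t}(\rho^d+\lambda^{-jd})\,\eta_j^{\alpha/2}
\le Ce^{\zeta t}\rho^{\alpha/4}\big(\rho^d+\lambda^{-\alpha t/2}\big)\le Ce^{\zeta t}\rho^{d+\alpha/4}.
\]
Since $t=O(\log(1/\rho))$, this is $o(\rho^d)$ for small $\zeta$. So some $x$ within $\rho/2$ of the center of $P$ has $\dist(F^jx,\T)>2\eta_j$ for all $j<t$.

Pull the closed ball of radius $\sqrt\rho$ about $F^tx$ back to $x$ along the word played from $x$. At time $j<t$ the pullback lies in the closed ball of radius $\eta_j$ about $F^jx$. That ball is connected and contains no tie, so the optimal action is constant on it. Also $\eta_0\le\rho/2$. Hence there are $A_0=A_0(f,\gamma)$ and a random $\rho_0>0$ such that every ball of radius $\rho\le\rho_0$ covers a ball of radius $\sqrt\rho$, in time between $1$ and $A_0\log(1/\rho)$, with margin $\rho^{A_0}$. Iterating, it covers a ball of radius $\rho_0$ in time at most $2A_0\log(1/\rho)$, with the same margin.

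\emph{Step 3: entropy.} Choose $B_1,\dots,B_N\in\mathcal B$, of radii at most $\rho_0/4$, so that every ball of radius $\rho_0$ contains one of them. Inside each $B_i$ choose two disjoint closed balls. By Step 2, each of these covers some $B_{i'}$. Fix these $2N$ coverings, regard them as the edges of a directed graph, and let $t_0$ be the longest of their times. Let $X$ be the union of their sets $F^jP_0$, $j<t$. It is compact and avoids $\T$.

Fix $i$, and let $W$ be the union of the balls reachable from $B_i$, including $B_i$. Let $Y$ consist of the states whose trajectories stay in $X$ and visit $W$ in every $t_0$ consecutive steps. This set is compact and forward invariant. By compactness, every infinite path from $B_i$ is followed by a point of $Y$. When two paths first differ, their trajectories are in disjoint closed balls at the same time. So $F|_Y$ has topological entropy at least $(\log2)/t_0$. Topological entropy is the supremum of the entropies of ergodic measures \citep[Chapter 8]{walters}, so $Y$ carries an ergodic measure of positive entropy. It gives positive mass to $W$, and hence to a ball reachable from $B_i$.

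Choose one such ball for each $i$. Reaching it from $B_i$ takes bounded time and has a fixed positive margin. Together with Step 2, this proves the lemma.
\end{proof}

\begin{lemma}[Probes everywhere]\label{lem:everywhere}
Let $0<\theta\le\frac16$, $c=\theta/(6A_0)$ and $C_f=1+\log\sum_a\deg f_a$, where $\deg f_a$ is the number of preimages of a point. There is a countable family of test sequences of rate $C_f\theta$ such that almost surely one of them has the following property. For all large $n$ and all $a$, every closed ball of radius $e^{-2cn}$ contains an $(n,3\theta)$-probe $E\subset S_n$ for $a$ whose trajectories stay at distance at least $e^{-\theta n/2}$ from $\T$.
\end{lemma}

\begin{proof}
Consider each pair $(\pi,B)$ of a rule and a ball in $\mathcal B$ for which $F_\pi$ has an ergodic measure of positive entropy giving $B$ positive mass. Fix the points $u_i$ supplied by Lemma~\ref{lem:entropy} for $G=B\cap Y_\pi$ and constant $\Phi$. For each finite collection of pairs, let $S_n$ consist of all preimages of their points under words of length at most $\theta n+1$. This is a countable family of test sequences of rate $C_f\theta$. Lemma~\ref{lem:growth} selects a finite collection of pairs with valid rules.

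Let $\rho=e^{-2cn}$ and fix a state $s_0$. The ball of radius $\rho$ about $f_a(s_0)$ covers a ball $B$ of this collection in time $t\le\theta n$, with margin $e^{-\theta n/3}$. Pull the points $u_i\in B$ back along this covering, and then along the inverse branch of $f_a$ at $s_0$. We obtain $n^3$ states of $S_n$ within $\rho$ of $s_0$. After time $t$ their trajectories lie in $Y_\pi$, which is at a fixed positive distance from $\T$.

Shift the times satisfying \eqref{eq:isolated} by $t$. At most $t$ of them now exceed $n-1$. At most $t$ of them correspond to a point within $\sigma_n$ of one of the first $t$ points of the trajectory. After these are discarded, at least $(1-3\theta)n$ times remain, and they satisfy (P1) and (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix a small $\theta>0$, to be chosen at the end. Take $c$ and the test sequences from Lemma~\ref{lem:everywhere}. For large $n$ its probes have Euclidean diameter at most $e^{-cn}$. Take $K>\log\lambda/(2c)$, large enough for the applications of Lemmas~\ref{lem:signal} and~\ref{lem:coarse} below. Their parameters depend only on $f,\gamma,\theta$. Almost surely they hold for all the test sequences, and for all members of the countable base that have word rate $\theta$. One of these members contains $r$.

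Fix $a$ and put $\delta=\max_s|g_a(s)-f_a(s)|$. Accuracy and consistency give
\begin{equation}\label{eq:residual}
|V\circ g_a-V\circ f_a|\le4\varepsilon/\gamma .
\end{equation}

\emph{Step 1: $\delta$ is small.} Suppose that $n$ is large and $4\varepsilon/\gamma\le e^{-C_3n}$. By Lemmas~\ref{lem:coarse} and~\ref{lem:everywhere}, every ball of radius $e^{-2cn}$ contains a point where $|g_a-f_a|<e^{-n}$. Hence $\delta\le e^{-n}+Ce^{-2cn}$. So $\delta\to0$ as $\varepsilon\to0$, uniformly over the models considered. It remains to prove the bound when $\delta$ is positive and sufficiently small, since values of $\varepsilon$ bounded away from zero are covered by increasing $C$.

\emph{Step 2: the dynamics amplify the error.} Now put $n=\lceil\log(1/\delta)/\log\lambda\rceil$. The Landau--Kolmogorov interpolation inequality gives $\|D(g_a-f_a)\|_\infty\le C\delta^{1-1/K}$. Since $K>\log\lambda/(2c)$, we have $|g_a-f_a|\ge\delta/2$ throughout the ball of radius $e^{-2cn}$ about a maximizer. Take a probe $E$ in this ball from Lemma~\ref{lem:everywhere}.

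For $s\in E$, let $(y_j)$ be an optimal trajectory from $g_a(s)$ and put $d_j=\dist(x_j,y_j)$. Then $d_0$ is of order $\lambda^{-n}$. Let $j^*$ be the first time with $d_j>e^{-\theta n}$. For $j<j^*$, the states $x_j$ and $y_j$ lie in a common ball without ties. They take the same action, so
\[
\lambda d_j\le d_{j+1}\le Ld_j\qquad(j<j^*).
\]
If $\theta(1+4\log L)<\log\lambda$ and $n$ is large, it follows that $4\theta n<j^*\le n$.

The set $I(s)$ omits at most $3\theta n$ times, so it meets both $[0,4\theta n)$ and $[j^*-4\theta n,j^*)$. For $m$ in these two intervals we have, respectively,
\[
\gamma^md_m\ge\gamma^{4\theta n}\lambda^{-n}/C
\qquad\text{and}\qquad
\gamma^md_m\ge\gamma^nL^{-4\theta n}e^{-\theta n}.
\]
Note that $\max\{\lambda^{-1},\gamma\}=\lambda^{-1/p}$. Hence some $m\in I(s)$ with $m<j^*$ satisfies
\begin{equation}\label{eq:amplified}
\gamma^m|x_m-y_m|\ge\lambda^{-n/p}e^{-C_4\theta n},
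\end{equation}
where $C_4$ depends only on $L$ and $\gamma$.

\emph{Step 3: the reward detects it.} Let $\chi_z$ be a bump at $x_m$. It also equals $1$ at $y_m$, because $d_m\le e^{-\theta n}=o(\sigma_n)$. Put $M=\sum_{j\ne m}\gamma^j\chi_z(y_j)$. By (P2),
\[
\Delta_s(\chi_z)=-M+O(\gamma^{n^2}),\qquad
\big|\Delta_s(\chi_zs^{(i)})-\gamma^m(x_m-y_m)^{(i)}\big|\le M+O(\gamma^{n^2}).
\]
Take $i$ to be the index of the largest coordinate of $x_m-y_m$. Then one of these two functions, which we call $\psi_s$, has $|\Delta_s(\psi_s)|\ge\gamma^m|x_m-y_m|/(3\sqrt q)$. By \eqref{eq:amplified} this is at least $e^{-\beta n}$, where $\beta=(\log\lambda)/p+(C_4+1)\theta$. The supports of the $\psi_s$ are disjoint by (P1).

Apply Lemma~\ref{lem:signal} with $\kappa=C_f\theta$ and $\zeta=\theta$. We may take $C_*=(\log\lambda)/p+C_5\theta$, where $C_5$ depends only on $f$ and $\gamma$. Together with \eqref{eq:residual}, this gives
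\[
4\varepsilon/\gamma>e^{-C_*n}\ge C^{-1}\delta^{\,1/p+C_5\theta/\log\lambda}.
\]
Choosing $\theta$ so small that $1/p+C_5\theta/\log\lambda\le1/p'$ yields $\delta\le C\varepsilon^{p'}$.
\end{proof}

\end{document}
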